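\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Prescribing the log-Sobolev constant on convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove that a positive set function lists the log-Sobolev constants of the subset convolutions of some probability measures if and only if it satisfies the subadditivity inequalities of Courtade and Wang. We also determine the sequences of log-Sobolev constants that occur in the central limit theorem for non-Gaussian isotropic summands: they are exactly the nonincreasing sequences bounded below by $1+\eps n^{-\alpha}$ for some $\eps,\alpha>0$. In both results, compactly supported measures on the line suffice.
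\end{abstract}

\section{Introduction}

\subsection{Background}

We write $\cP(\R^d)$ for the Borel probability measures on $\R^d$ and $[n]$ for $\{1,\dots,n\}$.

\begin{definition}
The \emph{log-Sobolev constant} $C_{LS}(\mu)$ of $\mu\in\cP(\R^d)$ is the infimum of the numbers $C\geq0$ such that
\begin{equation}
\Ent_\mu(f^2):=\int f^2\log\frac{f^2}{\int f^2\,d\mu}\,d\mu\leq 2C\int|\nabla f|^2\,d\mu
\label{eq:lsi}
\end{equation}
for every $f\in C_c^\infty(\R^d)$, with $\inf\emptyset=\infty$.
\end{definition}

The standard Gaussian measure has constant $1$ \cite{Gross}. The constant of a product is the largest constant of a factor, and an $\ell$-Lipschitz map multiplies the constant by at most $\ell^2$. It also dominates the Poincar\'e constant $C_P$ and, by Herbst's argument, the sub-Gaussian variance proxy; see \cite{Ledoux} for these facts. Exact values are rare. Even on the line, the criterion of Bobkov and G\"otze \cite{BG} determines $C_{LS}$ only up to a universal factor.

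Courtade and Wang \cite{CW} nevertheless found sharp relations among the constants of convolutions. Given $\mu_1,\dots,\mu_n\in\cP(\R^d)$ and a nonempty $S\subset[n]$, write $\mu_S$ for the convolution of the $\mu_i$ with $i\in S$.

\begin{definition}
\label{def:fsa}
A function $c$ from the nonempty subsets of $[n]$ to $[0,\infty]$ is \emph{fractionally subadditive} if
\[
c(T)\leq\sum_{\emptyset\neq S\subset T}r_S\,c(S)
\]
for every nonempty $T\subset[n]$ and all $r_S\geq0$ with $\sum_{S\ni i}r_S\geq1$ for each $i\in T$. Here $0\cdot\infty=0$.
\end{definition}

Only subsets of $T$ are used to cover $T$, so $c$ need not be monotone. Theorem~1.2 of \cite{CW} says that $S\mapsto C_{LS}(\mu_S)$ is fractionally subadditive. Next, let $\nu_n$ be the law of $n^{-1/2}(X_1+\dots+X_n)$ for independent $X_i\sim\mu$. Theorem~1.4 of \cite{CW} says that $C_{LS}(\nu_n)$ is nonincreasing in $n$. We ask for the converses: which set functions, and which sequences, actually occur?

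\subsection{Main results}

Our first theorem shows that the constants of subset convolutions obey no further constraint, for any number of measures and in any dimension.

\begin{theorem}
\label{thm:sets}
Let $d,n\geq1$, and let $c$ be a function from the nonempty subsets of $[n]$ to $(0,\infty]$. There exist $\mu_1,\dots,\mu_n\in\cP(\R^d)$ with
\[
C_{LS}(\mu_S)=c(S)\qquad\text{for all nonempty }S\subset[n]
\]
if and only if $c$ is fractionally subadditive. In that case $\mu_i$ can be chosen symmetric, absolutely continuous and compactly supported, with covariance $v_iI_d$, for any positive $v_1,\dots,v_n$ such that $\sum_{i\in S}v_i<c(S)$ for all $S$.
\end{theorem}

The restriction to positive values only excludes point masses. Our second theorem treats the central limit theorem. Call a measure \emph{isotropic} if it has mean zero and covariance $I_d$. The isotropic Gaussian gives the constant sequence $1$, and all remaining cases are as follows.

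\begin{theorem}
\label{thm:sequences}
Let $d\geq1$, and let $(c_n)_{n\geq1}$ be a sequence in $[0,\infty]$. There exists a non-Gaussian isotropic $\mu\in\cP(\R^d)$ with
\[
C_{LS}(\nu_n)=c_n\qquad\text{for all }n\geq1
\]
if and only if $(c_n)$ is nonincreasing and there are $\eps,\alpha>0$ such that
\begin{equation}
c_n\geq1+\eps n^{-\alpha}\qquad\text{for all }n\geq1.
\label{eq:poly}
\end{equation}
In that case $\mu$ can be chosen symmetric, absolutely continuous and compactly supported, with the standard Gaussian moments up to any given order, and with
\begin{equation}
\int e^{t\cdot x}\,d\mu(x)\leq e^{|t|^2/2}\qquad\text{for all }t\in\R^d.
\label{eq:strict}
\end{equation}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:sets} extends to repeated factors. Theorem~\ref{thm:general} prescribes the constants of all the convolutions $\mu_1^{*k_1}*\dots*\mu_n^{*k_n}$ at once, provided that they are fractionally subadditive and at least a positive multiple of $k_1+\dots+k_n$.
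\end{remark}

\subsection{Discussion and related work}

The question behind Theorem~\ref{thm:sets} is modelled on work of Madiman and Ghassemi \cite{MG} on entropy powers of subset sums, and of Barthe and Madiman \cite{BM} on volumes of Minkowski sums. Both quantities are fractionally superadditive, and in both cases this property fails to characterize the attainable set functions for three summands.

For log-Sobolev constants, Gaussian measures give an easy partial answer. The constant of $N(0,\Sigma)$ is the top eigenvalue of $\Sigma$, so diagonal covariances realize every maximum of $d$ nonnegative additive set functions. As $d$ grows, these exhaust the finite, \emph{monotone}, fractionally subadditive functions \cite{Feige}. Gaussians give only additive functions on the line, and never give a non-monotone function. The next example shows that the non-monotone case separates $C_{LS}$ from $C_P$, although Courtade \cite{Courtade} proved the analogous subadditivity for $C_P$.

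\begin{example}
Let $n=3$ and $0<\delta<2$. Put $c(\{1\})=c(\{2\})=1$, $c(\{1,2\})=2$, and $c(S)=\delta$ whenever $3\in S$. This function is fractionally subadditive, so it is realized by log-Sobolev constants on the line.

It is not realized by Poincar\'e constants in any dimension. By the stability theorem of \cite[Section~2.2]{Courtade}, the equality $C_P(\mu_1*\mu_2)=C_P(\mu_1)+C_P(\mu_2)=2$ forces $\mu_1*\mu_2$ to have variance $2$ in some direction. Then $C_P(\mu_1*\mu_2*\mu_3)\geq2$.
\end{example}

We turn to Theorem~\ref{thm:sequences}. For isotropic summands with finite Poincar\'e constant, $C_P(\nu_n)\to1$ \cite{Johnson,Courtade}. Conjecture~1.8 of \cite{CW} is the corresponding statement for $C_{LS}$, and the rate $O(1/n)$ is suggested there. The conjecture has an elementary obstruction. All the $\nu_n$ have the same sub-Gaussian variance proxy, so the limit exceeds $1$ whenever \eqref{eq:strict} fails, for instance when a third moment is nonzero.

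Theorem~\ref{thm:sequences} shows that assuming \eqref{eq:strict}, compact support and any finite number of Gaussian moments rescues neither the limit nor the rate. Under these assumptions $C_{LS}(\nu_n)$ can be identically $2$, or equal to $1+1/\log\log(n+2)$, or infinite for the first million indices and finite afterwards. Convergence can also be faster than any given power of $n$. Only the Gaussian converges faster than every power.

Our construction is guided by a theorem of Chewi and Stromme \cite{CS}, which identifies low-temperature limits of log-Sobolev constants with Polyak--\L ojasiewicz constants. Informally, a stretch on which the potential has large height $H$ and slope $s$ contributes $2H/s^2$ to the constant. We design such stretches so that they survive exactly the convolutions that we select. All the estimates needed for this are proved directly. We also use the linear programming duality behind \cite{Feige}, Cram\'er's method of tilting, a one-dimensional form of Caffarelli's contraction argument \cite{Caffarelli}, and a quantitative form of the characterization of the Gaussian by Borovkov and Utev \cite{BU}.

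\section{Proofs}

We build the measures on the line by successive small convolutions. Each step raises one constant almost to its target and keeps all constants strictly below their targets. Upper bounds come from the monotone transport of a Gaussian, and lower bounds from an explicit test function.

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and put $\bar\Phi=1-\Phi$ and $I=\varphi\circ\Phi^{-1}$. Let $\cA$ be the class of symmetric probability measures whose support is an interval $[-b,b]$ and whose density $p$ has bounded variation and is continuous and positive on $(-b,b)$. This class is closed under convolution. For $\beta\in\cA$ with distribution function $F$, write
\[
\bar F=1-F,\qquad h=p/\bar F,\qquad H=-\log\bar F,\qquad\tau=F^{-1}\circ\Phi.
\]
The odd map $\tau$ sends the standard Gaussian to $\beta$, and at $x=\tau(g)$ we have
\begin{equation}
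\tau'(g)=\frac{I(\bar F(x))}{p(x)}\leq\frac{\sqrt{2H(x)}}{h(x)}.
\label{eq:hazard}
\end{equation}
Indeed, let $G$ be standard Gaussian and $t=\varphi(g)/\bar\Phi(g)=\EE[G\mid G>g]$. Jensen's inequality gives $e^{t^2}\leq e^{t^2/2}/\bar\Phi(g)$, which is \eqref{eq:hazard}. For $R\geq0$ define
\[
K_R(\beta)=\sup_{g\geq R}\tau'(g)^2,\qquad K(\beta)=K_0(\beta).
\]
We call $\beta\in\cA$ \emph{regular} if $K_R(\beta)\to0$ as $R\to\infty$. We begin with some standard facts.

\begin{proposition}
\label{prop:basic}
\begin{enumerate}[(i)]
\item For regular $\beta,\tilde\beta$, we have $C_{LS}(\beta)\leq K(\beta)<\infty$ and $K(\beta*\tilde\beta)\leq K(\beta)+K(\tilde\beta)$.
\item If $\beta,\tilde\beta\in\cA$ and $A^{-1}\leq d\tilde\beta/d\beta\leq A\leq2$, then
\[
K(\tilde\beta)\leq A^4K(\beta),\quad K_{R+1}(\tilde\beta)\leq A^4K_R(\beta),\quad C_{LS}(\tilde\beta)\geq A^{-2}C_{LS}(\beta).
\]
\item If $\pi\in\cP(\R)$ has a positive log-concave density, then $\pi$ conditioned on an interval is a $1$-Lipschitz image of $\pi$.
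\item Let symmetric $\pi_j\in\cP(\R)$ converge to an absolutely continuous $\pi$ in total variation and in moments up to order $2q$. For large $j$ there are even polynomials $P_j\to0$ of degree at most $2q$ such that $(1+P_j(x)e^{-x^2})\,\pi_j(dx)$ is a probability measure with the same moments as $\pi$ up to order $2q+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The first claim is Gross' inequality transported by $\tau$. If $U$ is an $\ell$-Lipschitz function of a standard Gaussian vector, Gaussian isoperimetry \cite{Ledoux} gives
\[
\Phi^{-1}(\PP(U\leq x+u))\geq\Phi^{-1}(\PP(U\leq x))+u/\ell\qquad(u\geq0).
\]
Apply this to $U=\tau(G_1)+\tilde\tau(G_2)$ with $\ell^2=K(\beta)+K(\tilde\beta)$.

(ii) On $(0,1/2]$, $I(u)$ increases and $I(u)/u$ decreases. Hence for $x\geq0$ the ratio $I(\bar F(x))/p(x)$ changes by a factor of at most $A^2$. Together with $2\bar\Phi(R+1)\leq\bar\Phi(R)$, this gives the first two bounds. The third is the Holley--Stroock principle \cite{HS}.

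(iii) The function $J=p\circ F^{-1}$ of $\pi$ is concave. Conditioning on an interval of mass $\theta$ replaces it by $\tilde J(u)=\theta^{-1}J(\theta u+(1-\theta)u_0)\geq J(u)$, for some $u_0\in[0,1]$. The monotone map between the two measures has derivative $(J/\tilde J)\circ F\leq1$.

(iv) The conditions on the even moments form a linear system for the coefficients of $P_j$. Its right side tends to zero, and its matrix tends to the positive definite matrix $(\int x^{2k+2l}e^{-x^2}d\pi)_{0\leq k,l\leq q}$. The odd moments vanish.
\end{proof}

The next estimate localizes the subadditivity of $K$ to the tails.

\begin{proposition}
\label{prop:tail}
If $\beta_1,\dots,\beta_N$ are regular, $R\geq0$ and $R'>(R+5)\sqrt N$, then
\[
K_{R'}(\beta_1*\dots*\beta_N)\leq\Big(1-\frac{(R+5)\sqrt N}{R'}\Big)^{-2}\sum_{k=1}^NK_R(\beta_k).
\]
In particular, convolutions of regular measures are regular.
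\end{proposition}

\begin{proof}
Let $G$ be standard Gaussian in $\R^N$, let $U=\sum_k\tau_k(G_k)$, and put $\eta^2=\sum_kK_R(\beta_k)$. The symbols $p,h,H,\tau$ refer to the law of $U$. Define vector fields on $\R^N$ by
\[
\chi(g)=\big((g_k-R)_+\big)_{k\leq N},\qquad w=\frac{\chi}{\sqrt{|\chi|^2+N}}.
\]
Then $\nabla U\cdot w\leq\eta$, $\ g\cdot w\geq|\chi|-\sqrt N$ and $\operatorname{div}w\leq\sqrt N$. For a smooth nondecreasing step function $\zeta\geq0$, Gaussian integration by parts gives
\[
\eta\,\EE\zeta'(U)\geq\EE[\zeta(U)(G\cdot w-\operatorname{div}w)]\geq\EE[\zeta(U)(|\chi(G)|-2\sqrt N)].
\]
Letting $\zeta$ approach $1_{(x,\infty)}$ yields $\eta h(x)\geq\EE[\,|\chi(G)|\mid U>x]-2\sqrt N$.

If $U(g)>x$, then by monotonicity $U>x$ on the cube $\prod_k[\chi_k(g)+R,\chi_k(g)+R+1]$. Thus
\[
e^{-H(x)}\geq(2\pi)^{-N/2}\exp\Big(-\tfrac12\big(|\chi(g)|+(R+1)\sqrt N\big)^2\Big),
\]
and so $|\chi(g)|\geq\sqrt{2H(x)}-(R+3)\sqrt N$. Consequently
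\[
\eta h(x)\geq\sqrt{2H(x)}-(R+5)\sqrt N.
\]
For $x\geq\tau(R')$ we have $\sqrt{2H(x)}\geq R'$, and \eqref{eq:hazard} completes the proof.
\end{proof}

To allow repeated factors, we now let $S$ and $T$ denote nonzero vectors in $\{0,1,2,\dots\}^n$, ordered coordinatewise. Put $|S|=\sum_iS_i$ and $\mu_S=\mu_1^{*S_1}*\dots*\mu_n^{*S_n}$. Subsets are identified with their indicator vectors. The following construction is the core of the paper.

\begin{proposition}
\label{prop:shelf}
Fix $T$, a vector $a\in(0,\infty)^n$ and $\delta>0$. For all large $s$ there are regular measures $\xi_1^s,\dots,\xi_n^s$ supported in $[-\delta,\delta]$ such that, as $s\to\infty$,
\begin{enumerate}[(i)]
\item $\limsup K(\xi^s_S)\leq a\cdot S$ for each $S\leq T$;
\item $K(\xi^s_S)\to0$ for each $S\not\leq T$;
\item $\liminf C_{LS}(\pi*\xi_T^s)\geq a\cdot T$ for each compactly supported $\pi\in\cP(\R)$.
\end{enumerate}
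\end{proposition}

\begin{proof}
\emph{Construction.} Put $m=|T|$ and $D=10m^2$. Let $\psi_i=0$ if $T_i=0$, and otherwise let
\[
\psi_i(z)=(m-|z|)_++\big(m+1-\tfrac12|z-D^i|\big)_++\big(m+1-\tfrac12|z+T_iD^i|\big)_+.
\]
These three tents have disjoint supports. The central tent will create a flat piece in the potential. The higher side tents are placed so that $T_i+1$ summands of type $i$ can move to them without changing their sum, while fewer cannot. Set
\[
\rho=\frac{\min_ia_i}{10},\qquad\eps=\frac{\rho}{4mD^n},\qquad y_i=\frac{a_i}2+\rho+m\eps,\qquad L=\rho+\max_iy_i,
\]
and define
\[
W_i(u)=\max\Big(\frac{|u|}2,\ |u|-\rho\Big)-\eps\,\psi_i\Big(\frac{|u|-y_i}{\eps}\Big).
\]
We have $y_i\geq6\rho$. The subtracted term is at most $\rho/4$, and it vanishes unless $|u|$ is within $\rho/2$ of $y_i$. Hence $W_i(u)\geq|u|/2$, with equality for $|u|\leq2\rho$. If $T_i\geq1$, then $W_i=a_i/2$ on $[y_i-m\eps,y_i]$; we call this interval the \emph{shelf} of type $i$. If $T_i=0$, the shelf is empty. Almost everywhere else on $(0,\infty)$ we have $W_i'\geq1/2$.

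Let $\lambda=\delta/L$. A variable \emph{of type $i$} has density proportional to $e^{-V_i}$ on $[-L,L]$, where
\[
V_i(u)=s^2W_i(u)+\lambda s|u|.
\]
Note that $\int_{-L}^Le^{-V_i}$ is of order $s^{-2}$. Let $\xi_i^s$ be the law of $\lambda$ times such a variable.

Fix $S$ and put $N=|S|$. Take independent $Y_1,\dots,Y_N$, of which $S_i$ have type $i$. We write $W_k,V_k,\psi_k,y_k,a_k$ for the objects belonging to the type of $Y_k$. The symbols $h,H,\bar F,\tau$ refer to $U=\sum_kY_k$, so the constants of $\xi_S^s$ are $\lambda^2$ times those of $U$. Positive constants $\kappa,C$ and all error terms below are independent of the point $x$, and $\kappa,C$ are also independent of $s$.

\smallskip
\emph{The hazard rate.} Call $x$ \emph{exceptional} if $S\leq T$ and $\rho\leq x\leq y\cdot S$. We claim that for large $s$ and $0\leq x<NL$,
\begin{equation}
h(x)\geq
\begin{cases}
(1-o(1))\lambda s&\text{if $x$ is exceptional,}\\
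\kappa s^2&\text{otherwise.}
\end{cases}
\label{eq:claim}
\end{equation}

First let $x\leq\rho$, and put $\omega=s^2/2+\lambda s$. Since $e^{-V_k(u)}\leq e^{-\omega|u|}$, the unnormalized density of $U$ at any $u\geq0$ is at most $C\omega^{1-N}(1+\omega u)^{N-1}e^{-\omega u}$. At $u=x$ there is a matching lower bound. To see it, integrate only over the simplex $\{u_k\geq-1/\omega,\ \sum_ku_k=x\}$, which has volume $(x+N/\omega)^{N-1}/(N-1)!$. On this simplex $|u_k|\leq2\rho$, and so $\sum_kV_k(u_k)\leq\omega x+2N$. Integrating the upper bound over $(x,\infty)$ now gives $h(x)\geq\kappa\omega$.

Next let $x\geq\rho$, and put $\chi(u)=\min(1,Nu_+/\rho)$. For $\zeta$ as in the previous proof, integration by parts in $Y_k$ gives
\[
\EE\zeta'(U)\geq\EE[\zeta'(U)\chi(Y_k)]\geq\EE[\zeta(U)(\chi V_k'-\chi')(Y_k)],
\]
where we dropped the nonnegative boundary term at $L$. Let $E_1$ be the event that some $Y_k$ is at least $\rho/N$ and off its shelf. Let $E_2$ be the event that every $Y_k$ is on its shelf. Letting $\zeta$ approach $1_{(x,\infty)}$ and averaging over $k$, we obtain
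\begin{equation}
h(x)\geq\frac{s^2}{2N}\PP(E_1\mid U>x)+\lambda s\,\PP(E_2\mid U>x)-\frac N\rho.
\label{eq:events}
\end{equation}

We estimate these probabilities by exchanges. Suppose that a translation maps a set $E\subset[-L,L]^N$ into $[-L,L]^N$, preserves the sum of the coordinates, and lowers $\sum_kW_k$ by at least $\eps$ on $E$. A change of variables then gives
\begin{equation}
\PP(Y\in E\mid U>x)\leq e^{-\eps s^2+\lambda NLs}=o(1).
\label{eq:exchange}
\end{equation}

If $U>\rho$ and neither $E_1$ nor $E_2$ occurs, then some $Y_l$ is on its shelf and some $Y_k$ is less than $\rho/N$. Adding $\rho$ to $Y_k$ raises $W_k$ by at most $\rho/2$. Subtracting $\rho$ from $Y_l$ lowers $W_l$ from $a_l/2$ to at most $y_l-2\rho=a_l/2-\rho+m\eps$. The net decrease is at least $\rho/2-m\eps\geq\eps$. Applying \eqref{eq:exchange} to each pair $(k,l)$ gives
\[
\PP(E_1\cup E_2\mid U>x)=1-o(1).
\]
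With \eqref{eq:events}, this proves \eqref{eq:claim} for exceptional $x$.

For the other $x\geq\rho$ it suffices to show that $\PP(E_2\mid U>x)=o(1)$. If $S\leq T$, then $x>y\cdot S$ and this probability is zero. Otherwise $S_i>T_i$ for some $i$. If $T_i=0$, then $E_2$ is empty. If $T_i\geq1$, add $\eps D^i$ to $T_i$ variables of type $i$ and subtract $\eps T_iD^i$ from one more. On $E_2$ the linear parts of their potentials cancel, while each of their values of $\psi_i$ changes from $m-|z|$ to $m+1-|z|/2$. So \eqref{eq:exchange} applies, and \eqref{eq:claim} follows.

\smallskip
\emph{Upper bounds.} If $x$ is exceptional, the event that $y_k<Y_k<y_k+s^{-2}$ for all $k$ shows that $H(x)\leq s^2(a\cdot S)/2+O(s)$. By \eqref{eq:hazard} and \eqref{eq:claim}, $\tau'^2\leq(1+o(1))(a\cdot S)/\lambda^2$ at the corresponding point.

For any other $x\in[0,NL)$, put $\ell=NL-x$ and $M=\max(s^2,1/\ell)$. The event that $Y_k>L-\ell/N$ for all $k$ gives
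\[
H(x)\leq Cs^2+N\log(N/\ell)\leq CM.
\]
The density $p_1$ of $Y_1$ is nonincreasing on $[0,\infty)$. So if $\ell\leq L$, then $\PP(Y_1>u)\leq\ell p_1(u)$ for $u\geq L-\ell$. Substituting $u=x-Y_2-\dots-Y_N$ and taking expectations gives $h(x)\geq1/\ell$. Together with \eqref{eq:claim}, this shows $h(x)\geq\kappa M$. Hence $\tau'^2\leq C/M\leq C\min(s^{-2},\ell)$, which proves regularity, (i) and (ii).

\smallskip
\emph{Lower bound.} Now take $S=T$, so that $N=m$. We first show that
\begin{equation}
\sum_ku_k\geq y\cdot T-\eps\quad\Longrightarrow\quad\sum_kW_k(u_k)\geq\frac{a\cdot T}2.
\label{eq:ground}
\end{equation}
Each $W_k$ is nondecreasing in $|u|$, so after shrinking $(u_k)$ towards the origin we may assume equality on the left. The numbers $z_k=(u_k-y_k)/\eps$ then sum to $-1$. For either sign of $u_k$ we have $W_k(u_k)\geq u_k-\rho-\eps\psi_k(z_k)$, whence
\[
\sum_kW_k(u_k)\geq\frac{a\cdot T}2+\eps\Big(m^2-1-\sum_k\psi_k(z_k)\Big).
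\]
If some $\psi_k(z_k)$ vanishes, the last sum is at most $(m-1)(m+1)$. If every $z_k$ lies under its central tent, that sum is $m^2-\sum_k|z_k|\leq m^2-1$.

In the remaining case every $z_k$ lies under a tent, and some side tent is used. Suppose that $n_i^+$ points of type $i$ use the right tent and $n_i^-$ use the left one. The centres of the tents used add up to $\sum_ie_iD^i$, where $e_i=n_i^+-T_in_i^-$. Since $n_i^++n_i^-\leq T_i$, we have $e_i=0$ only if $n_i^+=n_i^-=0$. Also $|e_i|\leq m^2<D$. Thus $\sum_ie_iD^i$ is a nonzero multiple of $D$, and $|\sum_kz_k|\geq D-2m(m+1)>1$. This case is therefore impossible, which proves \eqref{eq:ground}.

By scaling, it remains to show that the law of $Z+U$ has constant at least $(a\cdot T)/\lambda^2-o(1)$, for any fixed bounded $Z$ independent of $U$. Let $b$ be the essential supremum of $Z$. Fix $\theta\in(0,1/3)$ and set
\[
x_0=b+y\cdot T-\eps,\qquad x_1=b+y\cdot T-2\theta\eps,\qquad P_l=\PP(Z+U>x_l)\quad(l=0,1).
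\]
We bound $P_0$ by \eqref{eq:ground}. We bound $P_1$ by the event that $Z>b-\theta\eps$ and $Y_k\in(y_k-\theta\eps/m,y_k)$ for all $k$. This gives
\begin{align*}
\log P_0&\leq-s^2(a\cdot T)/2-\lambda s(y\cdot T-\eps)+O(\log s),\\
\log P_1&\geq-s^2(a\cdot T)/2-\lambda s(y\cdot T)-O(\log s).
\end{align*}
Put $t=\lambda s/(1-3\theta)$ and $\eta=e^{-t(x_1-x_0)/2}$, so that $\eta^2P_0=o(P_1)$. Consider
\[
f(x)=\big(e^{-t(x_1-x)_+/2}-\eta\big)_+.
\]
This Lipschitz function may be used in \eqref{eq:lsi} by mollification, since the law of $Z+U$ is absolutely continuous and compactly supported. In $L^2$ of that law,
\[
\|f\|\geq(1-\eta)\sqrt{P_1},\qquad\|f'\|\leq\frac t2\big(\|f\|+\eta\sqrt{P_0}\big)=(1+o(1))\frac t2\|f\|.
\]
Since $f$ vanishes on $(-\infty,x_0]$, Jensen's inequality gives $\Ent(f^2)\geq\|f\|^2\log(1/P_0)$. Therefore
\[
\frac{\Ent(f^2)}{2\|f'\|^2}\geq(1-o(1))(1-3\theta)^2\,\frac{a\cdot T}{\lambda^2}.
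\]
Letting $\theta\to0$ proves (iii).
\end{proof}

Let $\cD$ be a nonempty set of multi-indices such that $0\neq S\leq T\in\cD$ implies $S\in\cD$. Extending Definition~\ref{def:fsa}, we call $c:\cD\to(0,\infty]$ fractionally subadditive if
\[
c(T)\leq\sum_{S\leq T}r_Sc(S)\quad\text{whenever }T\in\cD,\ r_S\geq0\text{ and }\sum_{S\leq T}r_SS\geq T.
\]
Fix such a function. A tuple $\beta=(\beta_1,\dots,\beta_n)$ of regular measures is \emph{admissible} if $K(\beta_S)<c(S)$ for all $S\in\cD$. The next proposition is one step of the iteration.

\begin{proposition}
\label{prop:step}
Let $\beta$ be admissible, $T\in\cD$, $0<B<c(T)$ and $q\geq1$. There is a sequence of tuples $\beta^j$ of regular measures with the following properties as $j\to\infty$.
\begin{enumerate}[(a)]
\item Each $\beta_i^j$ converges to $\beta_i$ in total variation and has the same moments up to order $2q+1$. The endpoints of the supports converge to those of $\beta_i$, and the densities have uniformly bounded variation.
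\item $\liminf_jC_{LS}(\beta_T^j)>B$, and $\limsup_jK(\beta_S^j)<c(S)$ for each $S\in\cD$.
\item For each $S\not\leq T$, we have $\limsup_jK(\beta_S^j)\leq K(\beta_S)$ and $\lim_{R\to\infty}\limsup_jK_R(\beta_S^j)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By linear programming duality and fractional subadditivity,
\[
\sup\{a\cdot T:\ a\geq0,\ a\cdot S\leq c(S)\text{ for all }S\leq T\}=c(T).
\]
This includes infinite values: constraints with $c(S)=\infty$ are omitted, and a feasible program with infeasible dual is unbounded. Since $c>0$, we can shrink and perturb a nearly optimal vector to get $a\in(0,\infty)^n$ with $a\cdot T>B$ and $a\cdot S<c(S)$ for all $S\leq T$.

Apply Proposition~\ref{prop:shelf} with $\delta=1/j$. Choose $s$ so large that (i), (ii) for $|S|\leq j$, and (iii) for $\pi=\beta_T$ hold with error at most $1/j$. Call the resulting measures $\xi_i^j$, and put $\tilde\beta_i^j=\beta_i*\xi_i^j$.

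Fix $S$. The density of $\tilde\beta^j_S$ converges to that of $\beta_S$ locally uniformly inside the support of $\beta_S$. By the identity in \eqref{eq:hazard}, the derivatives of the transport maps converge uniformly on each interval $[0,R']$. Beyond $R'$, Proposition~\ref{prop:tail} gives
\begin{equation}
K_{R'}(\tilde\beta_S^j)\leq\big(1-(R+5)\sqrt2/R'\big)^{-2}\big(K_R(\beta_S)+K(\xi_S^j)\big).
\label{eq:twotails}
\end{equation}
Let $j$, then $R'$, then $R$ tend to infinity. Since $\beta_S$ is regular, we get
\[
\limsup_jK(\tilde\beta_S^j)\leq\max\big(K(\beta_S),\ \limsup_jK(\xi^j_S)\big).
\]
This and \eqref{eq:twotails} prove (b) and (c) for $\tilde\beta^j$. Property (a) holds except for the equality of moments.

Let $\beta_i^j$ be the correction of $\tilde\beta_i^j$ from Proposition~\ref{prop:basic}(iv). The correcting factors tend to $1$ uniformly and have uniformly bounded derivatives, so (a) holds. For fixed $S$, the ratio $d\beta^j_S/d\tilde\beta_S^j$ tends to $1$ uniformly. By Proposition~\ref{prop:basic}(ii), regularity, (b) and (c) are preserved.
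\end{proof}

Call a class $\cN$ of admissible tuples \emph{stable} if, for some $q$, each sequence supplied by Proposition~\ref{prop:step} from a tuple in $\cN$ eventually lies in $\cN$.

\begin{proposition}
\label{prop:limit}
Every nonempty stable class contains a sequence with uniformly bounded supports that converges in total variation to a tuple $\mu$ with $C_{LS}(\mu_S)=c(S)$ for all $S\in\cD$.
\end{proposition}

\begin{proof}
For fixed $f$, both sides of \eqref{eq:lsi} are continuous in total variation. Hence $\mu\mapsto C_{LS}(\mu_S)$ is lower semicontinuous. List all pairs $(T_k,B_k)$ with $T_k\in\cD$ and rational $B_k\in(0,c(T_k))$.

Using Proposition~\ref{prop:step}, choose successively tuples $\beta^{(k)}$ in the class, and nested closed total variation balls centred at them with radii in $(0,2^{-k}]$. We can arrange that the endpoints of the supports move by at most $2^{-k}$ at step $k$, and that $C_{LS}(\mu_{T_k})>B_k$ throughout the $k$th ball. The limit $\mu$ lies in every ball, so $C_{LS}(\mu_S)\geq c(S)$. Lower semicontinuity and $C_{LS}(\beta_S^{(k)})\leq K(\beta_S^{(k)})<c(S)$ give the reverse inequality.
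\end{proof}

\begin{theorem}
\label{thm:general}
Let $c:\cD\to(0,\infty]$ be fractionally subadditive, and let $v\in(0,\infty)^n$ satisfy $\inf_{S\in\cD}c(S)/(v\cdot S)>1$. There are symmetric, absolutely continuous, compactly supported $\mu_i\in\cP(\R)$ with variances $v_i$ such that $C_{LS}(\mu_S)=c(S)$ for all $S\in\cD$.
\end{theorem}

\begin{proof}
Choose $\theta>1$ with $c(S)\geq\theta^2v\cdot S$ on $\cD$. Let $\cN$ consist of the admissible tuples with variances $v_i$ such that, for each $i$,
\begin{equation}
K(\beta_i^{*N_i})<\theta v_iN_i\quad\text{for some }N_i\geq1.
\label{eq:blocks}
\end{equation}
A standard Gaussian conditioned on a long symmetric interval is regular. It has variance close to $1$, and $K\leq1$ by Proposition~\ref{prop:basic}(iii). Rescaling it and using subadditivity of $K$ shows that $\cN$ is nonempty.

Take $\beta\in\cN$ and a sequence $\beta^j$ from Proposition~\ref{prop:step} with $q=1$. By subadditivity we may replace $N_i$ by a multiple greater than $T_i$. Then (c) shows that \eqref{eq:blocks} holds for $\beta^j$ when $j$ is large. By (b) and (c), the numbers $K(\beta^j_i)$ are bounded. Splitting $S_i$ into blocks of size $N_i$ and a remainder gives $K(\beta^j_S)\leq\theta v\cdot S+C$, with $C$ independent of $S$ and of large $j$. This is less than $c(S)$ outside a fixed finite subset of $\cD$, and (b) handles that subset. So $\cN$ is stable, and Proposition~\ref{prop:limit} applies.
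\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
Necessity is \cite[Theorem~1.2]{CW}, applied to each subfamily. For sufficiency, use Theorem~\ref{thm:general} with $\cD=\{0,1\}^n\setminus\{0\}$, and take the $d$-fold product of each $\mu_i$.
\end{proof}

From now on there is a single measure, and $n$ counts summands. When $c_n\to1$, the block argument above is too crude, and we need a sharper bound that is uniform under our perturbations. Write $\Lambda(t)=\log\int e^{tx}\,d\beta$, so that $\Lambda''(t)$ is the variance of the \emph{tilt} $e^{tx-\Lambda(t)}\beta(dx)$. For an integer $q\geq1$, call $\beta$ \emph{$q$-flat} if its moments up to order $2q+1$ are those of the standard Gaussian and, for some $\kappa>0$,
\begin{equation}
\Lambda''(t)\leq1-\kappa\min(1,t^{2q})\qquad(t\in\R).
\label{eq:flat}
\end{equation}
Suppose that measures with these moments have $\Lambda_j\to\Lambda$ locally uniformly, together with all derivatives. Then Taylor's formula gives
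\begin{equation}
\frac{1-\Lambda_j''(t)}{t^{2q}}\longrightarrow\frac{1-\Lambda''(t)}{t^{2q}}\quad\text{uniformly on bounded sets.}
\label{eq:taylor}
\end{equation}

\begin{proposition}
\label{prop:flat}
For every $q\geq1$ there is a regular $q$-flat measure.
\end{proposition}

\begin{proof}
For small $\lambda>0$, let $p_0$ be the $N(0,1-2\lambda)$ density, and put
\[
p(x)=\sum_{k=0}^q\frac{\lambda^k}{k!}p_0^{(2k)}(x)=p_0(x)\,Q_\lambda(\sqrt\lambda\,x).
\]
The polynomial $Q_\lambda(u)$ has degree $2q$, and its coefficients converge to those of $\sum_{k\leq q}u^{2k}/k!$ as $\lambda\to0$. So for small $\lambda$ it is positive, and $(\log Q_\lambda)''$ is bounded uniformly in $\lambda$. We may therefore fix $\lambda$ such that $p$ is a positive log-concave probability density. Its Laplace transform is $e^{(1-2\lambda)t^2/2}\sum_{k\leq q}(\lambda t^2)^k/k!$, whence
\[
\Lambda'(t)=t-2\lambda t\,\theta(t),\qquad\theta(t)=\frac{(\lambda t^2)^q/q!}{\sum_{k\leq q}(\lambda t^2)^k/k!}.
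\]
Thus $\Lambda(t)=t^2/2+O(t^{2q+2})$. Since $\theta$ increases in $|t|$, we also have $1-\Lambda''\geq2\lambda\theta$. So $p$ is $q$-flat.

Condition $p$ on $[-j,j]$ and restore its moments by Proposition~\ref{prop:basic}(iv). The result is regular, because its density is bounded below on its support. Applying Proposition~\ref{prop:basic}(iii) to the tilts of $p$ gives $\Lambda_j''\leq(1+o(1))\Lambda''$ uniformly on $\R$. For large $j$ this proves \eqref{eq:flat} on $|t|\geq1$, and \eqref{eq:taylor} proves it on $|t|\leq1$.
\end{proof}

\begin{proposition}
\label{prop:uniform}
Let $\beta$ be regular and $q$-flat, and let $\beta^j$ be regular measures converging to $\beta$ as in Proposition~\ref{prop:step}(a). Suppose that for some $N,R$ and all large $j$,
\begin{equation}
K_R\big((\beta^j)^{*N}\big)\leq\tfrac14,\qquad K_R\big((\beta^j)^{*(N+1)}\big)\leq\tfrac14.
\label{eq:smalltails}
\end{equation}
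Then there are $C,j_0,n_0$ such that, for all $j\geq j_0$, the measure $\beta^j$ is $q$-flat and
\[
K\big((\beta^j)^{*n}\big)\leq n(1+Cn^{-q})\qquad\text{for all }n\geq n_0.
\]
\end{proposition}

\begin{proof}
\emph{Flatness.} Let $b_j\to b$ be the right endpoints of the supports. The tilts of $\beta$ converge weakly to $\delta_b$ as $t\to\infty$. Choose $t_1$ such that $(b-x)^2$ has mean less than $1/2$ under the tilt of $\beta$ at $t_1$. For large $j$ the same holds for $(b_j-x)^2$ and $\beta^j$. That mean decreases in $t$, so $\Lambda_j''(t)\leq1/2$ for $|t|\geq t_1$. With \eqref{eq:taylor}, this gives \eqref{eq:flat} for all large $j$ with a common $\kappa$.

Below, $j$ and $n$ are large, and constants depend on neither. Let $\nu$ be the standardized $n$-fold convolution of $\beta^j$. Write its density as $p=e^{-V}$, and put $J=p\circ F^{-1}$, so that $K(\nu)=\sup(I/J)^2$.

\smallskip
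\emph{The tails.} Every $n\geq N^2$ is a sum of at most $n$ numbers from $\{N,N+1\}$. By Proposition~\ref{prop:tail} and \eqref{eq:smalltails}, $K_{R'}(\nu)\leq1$ for $R'=2(R+5)\sqrt n$. The relative entropy of the tilt of $\beta$ with respect to $\beta$ is $t\Lambda'(t)-\Lambda(t)$. It tends to infinity because $\beta$ has no atom at $b$. Fix $t_0>0$ at which it exceeds $4(R+5)^2$; the same then holds for $\Lambda_j$. With $x_0=\sqrt n\Lambda_j'(t_0)$, Chernoff's bound gives $\bar F(x_0)\leq e^{-R'^2}\leq\bar\Phi(R')$. Hence
\begin{equation}
J\geq I\quad\text{outside }(F(-x_0),F(x_0)).
\label{eq:outside}
\end{equation}

\smallskip
\emph{The centre.} We show that
\begin{equation}
V''\geq1-Cn^{-q}\quad\text{on }[-x_0,x_0].
\label{eq:convex}
\end{equation}
Each point of this interval equals $\sqrt n\Lambda_j'(t)$ for some $|t|\leq t_0$. Let $\phi$ be the characteristic function of the centred tilt of $\beta^j$ at $t$, and put $\sigma^2=\Lambda_j''(t)$. The tilts of all the $\beta^j$ and of $\beta$ with $|t|\leq t_0$ form a compact subset of $L^1$, and their densities have uniformly bounded variation. Consequently $\sigma$ is bounded below, $|\phi(u)|\leq C/|u|$, and for each $\delta>0$ the supremum of $|\phi|$ on $|u|\geq\delta$ is uniformly less than $1$.

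Let $f$ be the $C^2$ density with Fourier transform $\hat f(u)=\phi(u/\sqrt n)^n$. The functions $\log f(z)$ and $-V(\sqrt n\Lambda_j'(t)+z)$ differ by an affine function of $z$. Therefore
\[
V''(\sqrt n\Lambda_j'(t))=-(\log f)''(0).
\]
Since the supports are uniformly bounded, the $\Lambda_j$ are analytic and uniformly bounded on a fixed complex neighbourhood of $[-t_0,t_0]$. The moment conditions and Cauchy's estimates give $|\Lambda_j'''(z)|\leq C|z|^{2q-1}$ on a smaller neighbourhood. So, for a small fixed $\delta$ and $|u|\leq\delta\sqrt n$,
\[
\hat f(u)=e^{-\sigma^2u^2/2+E(u)},\qquad|E(u)|\leq\frac{C|u|^3}{\sqrt n}\Big(|t|+\frac{|u|}{\sqrt n}\Big)^{2q-1}\leq\frac{\sigma^2u^2}4.
\]
Put $\Delta=n^{-1/2}(|t|+n^{-1/2})^{2q-1}$, and note that $n^{-q}\leq\Delta\leq Cn^{-1/2}$. In the same range of $u$,
\[
|\hat f(u)-e^{-\sigma^2u^2/2}|\leq C\Delta(1+|u|)^{2q+2}e^{-\sigma^2u^2/4}.
\]
By the bounds on $\phi$, the integral of $(1+u^2)(|\hat f(u)|+e^{-\sigma^2u^2/2})$ over $|u|>\delta\sqrt n$ is exponentially small in $n$. Fourier inversion shows that $f(0),f'(0),f''(0)$ are within $C\Delta$ of their values for $N(0,\sigma^2)$. Using \eqref{eq:flat} and then Young's inequality, we obtain, for some $\kappa'>0$,
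\[
-(\log f)''(0)\geq\sigma^{-2}-C\Delta\geq1+\kappa't^{2q}-C\Delta\geq1-C'n^{-q}.
\]
This is \eqref{eq:convex}.

\smallskip
\emph{Comparison.} Put $\theta=(1-Cn^{-q})^{1/2}$, with $C$ from \eqref{eq:convex}. If $J-\theta I$ were negative somewhere, then by \eqref{eq:outside} it would have a negative minimum in $(F(-x_0),F(x_0))$. We have $J''=-(V''\circ F^{-1})/J$ and $I''=-1/I$. At that minimum,
\[
(J-\theta I)''\leq-\theta^2/J+\theta/I<0,
\]
which is impossible. Hence $K(\nu)\leq\theta^{-2}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sequences}]
\emph{Sufficiency.} By taking products we may assume $d=1$. Put $\cD=\{1,2,\dots\}$ and $c(n)=nc_n$. If $r_k\geq0$ and $\sum_{k\leq T}r_kk\geq T$, then monotonicity gives $\sum_{k\leq T}r_kkc_k\geq Tc_T$. So $c$ is fractionally subadditive. Fix any integer $q>\alpha$, and let $\cN$ be the class of admissible $q$-flat measures.

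To see that $\cN$ is nonempty, take the measure of Proposition~\ref{prop:flat} and apply Proposition~\ref{prop:uniform} to a constant sequence; \eqref{eq:smalltails} holds by regularity. For large $M$, its standardized $M$-fold convolution $\beta$ is regular and $q$-flat, and \eqref{eq:poly} gives
\[
K(\beta^{*n})\leq n(1+CM^{-q}n^{-q})<nc_n\qquad\text{for all }n\geq1.
\]

To see that $\cN$ is stable, take $\beta\in\cN$ and a sequence $\beta^j$ from Proposition~\ref{prop:step}. Property (c) gives \eqref{eq:smalltails} with $N=T+1$ and a suitable $R$. By Proposition~\ref{prop:uniform}, \eqref{eq:poly} and $q>\alpha$, there is an $n_1$ such that, for all large $j$, the measure $\beta^j$ is $q$-flat and $K((\beta^j)^{*n})<nc_n$ for every $n\geq n_1$. Property (b) handles the finitely many smaller $n$.

Proposition~\ref{prop:limit} now gives a symmetric, absolutely continuous, compactly supported $\mu$ with $C_{LS}(\mu^{*n})=nc_n$, that is, $C_{LS}(\nu_n)=c_n$. The Gaussian moments up to order $2q+1$ pass to the limit. So does the bound $\Lambda''\leq1$, which implies \eqref{eq:strict}.

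\smallskip
\emph{Necessity.} Monotonicity is \cite[Theorem~1.4]{CW}. For \eqref{eq:poly}, project onto a direction with non-Gaussian marginal. This does not increase the constants, so we may assume $d=1$. We may also assume that some $c_n$ is finite. By Herbst's argument that $\nu_n$ has all moments, and hence so does $\mu$. The Gaussian is determined by its moments, so there is a least $k\geq3$ for which the cumulant $\kappa_k$ of $\mu$ is nonzero.

Consider any $n$ with $c_n\leq2$. By the Poincar\'e inequality, the form
\[
Q(f,g)=c_n\int f'g'\,d\nu_n-\operatorname{Cov}_{\nu_n}(f,g)
\]
is positive semidefinite on polynomials. With $G$ standard Gaussian, the choice of $k$ gives
\[
Q(x,x)=c_n-1,\qquad Q(x,x^{k-1})=(c_n-1)\EE G^k-\kappa_kn^{1-k/2}.
\]
Each moment of $\nu_n$ is bounded in $n$, so $Q(x^{k-1},x^{k-1})\leq C$. The Cauchy--Schwarz inequality for $Q$ yields $|\kappa_k|n^{1-k/2}\leq C'\sqrt{c_n-1}$. This proves \eqref{eq:poly} with $\alpha=k-2$ and some $\eps\in(0,1]$, which also covers the indices with $c_n>2$.
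\end{proof}

\end{document}
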